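# A Complete Criterion for Value of Information with Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The known complete graphical criterion for value of information (VoI) with multiple decisions assumes sufficient recall, and allows new mechanisms and a new decision rule at every step. Reinforcement learning agents usually apply one rule to a limited input throughout. We give a complete criterion for such agents in stationary, factored, partially observed environments, under discounted reward with an unrestricted initial distribution. It makes no recall assumption, covers remembered actions, and takes time polynomial in the number of variables and the maximum lag. Complete criteria for response incentives and value of control follow. For long-run average reward with positive transition probabilities, we prove a second criterion complete when the agent is memoryless and observes only self-dependent variables or sensors of hidden self-dependent variables. In that setting, a single walk of a certain kind allows every observation to have positive VoI, however unrelated it is to the reward.

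## 1 Introduction

Causal graphs are used to predict what an AI system will attend to and what it will try to influence (Everitt et al. 2021). The basic question is whether an observation can have positive *value of information* (Howard 1966). Van Merwijk, Carey and Everitt (2022) answered it for chance observations in soluble influence diagrams, with reinforcement learning as their motivation.

Their theorem does not describe a typical reinforcement learning agent, for three reasons. An agent with a finite input window forgets relevant information, so its diagram is insoluble. It uses the same rule at every step, so it cannot be optimised by backward induction. Finally, its environment has the same mechanisms at every step, which their construction does not respect.

These features change which observations matter. In Figure 1, the utility depends on the action $D$ and a hidden variable $H$. The agent sees a sensor $Y$, a variable $M$ that it can alter, and an autonomous process $Z$.

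$$
H_t\to Y_t,\qquad D_{t-1}\to M_t,\qquad (Y_t,M_t,Z_t)\to D_t,\qquad (H_t,D_t)\to U_t
$$

*Figure 1. Each of $H,Y,M,Z$ also depends on its own previous value. Can observing $Z$ raise the long-run reward?*

It can. The agent may use $M$ as a memory, and $Z$ as a clock that tells it when to write and when to read. If the edge $D_{t-1}\to M_t$ is removed, observing $Z$ never raises the long-run reward.

Our contributions are:

- **A complete criterion for discounted reward.** It applies to every graph with one decision per step, with the initial distribution treated as part of the model (Theorem 5). It extends to several decisions per step under conditions that include the soluble diagrams as a special case (Theorem 14).
- **A complete criterion for average reward.** It applies to the *persistent* memoryless graphs defined below, with positive transition probabilities. Here the initial distribution plays no role (Theorem 6).
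- **Further incentives.** In the setting of Theorem 5, we obtain complete criteria for response incentives and value of control (Section 7).

## 2 Setup

**Definition 1 (Template).** A *template* has finitely many variables: chance variables, one decision $D$, and utilities. Its edges are triples $(V,W,\ell)$ with *lag* $0\le\ell\le L$. Utilities have no outgoing edges, and the edges of lag $0$ form no cycle. The *unrolled graph* has nodes $V_t$ and edges $V_{t-\ell}\to W_t$ for all integers $t$.

The edges into $D$ are the *links*, and $\mathcal I$ is the set of links. The *source* of the link $(V,D,\ell)$ is the node $V_{-\ell}$. Links of positive lag give the agent a window of past observations or actions. A *self-loop* is an edge $(V,V,1)$. We write $\mathrm{Fa}(D_0)$ for $D_0$ together with its parents. Each node counts as its own ancestor and descendant.

**Definition 2 (Model and policy).** A *model* gives finite domains to the chance variables and to $D$. It gives one conditional probability distribution (CPD) to each chance variable, and one real function of its parents to each utility. These are used at every step. The *state* $s_t$ lists the chance and decision values at times $t-L,\dots,t-1$. The model also specifies the distribution $\mu$ of $s_0$.

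A *policy* is one rule $\pi(d\mid \mathrm{pa})$, possibly stochastic, used at every step. For $S\subseteq\mathcal I$, an *$S$-policy* uses only the links in $S$.

Fix $\gamma\in(0,1)$. The *discounted value* of a policy is
$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\sum_U U_t .$$

A template is *memoryless* if all its links have lag $0$. A model is *positive* if all entries of its chance CPDs are positive. When both hold, the chance variables take any prescribed values for $L$ steps with probability bounded below, and the actions then depend only on those values. The state therefore converges to a unique stationary law. The *gain* of $\pi$ is the mean utility per step under that law.

A memoryless template is *persistent* if each observed variable either

- has a self-loop, or
- has at least one parent, and all its parents are unobserved chance variables with self-loops.

Under either objective, a link $e$ is *material* in a model if the best $(\mathcal I\setminus\{e\})$-policy is strictly worse than the best policy. That is, $e$ has positive VoI. The maxima exist by compactness.

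We use the walk form of d-separation (Shachter 1998). A walk may repeat nodes. It is *active* given $\mathbf Z$ if each interior position is a collider exactly when its node is in $\mathbf Z$. Nodes outside $\mathbf Z$ are *d-connected* if an active walk joins them, and *d-separated* otherwise. In a finite Bayesian network, d-separation implies conditional independence (Verma and Pearl 1988).

## 3 Value of Information

The criterion tests a link of $D_0$ in a graph where later decisions have only the links already known to matter.

**Definition 3 (Requisite links).** For $S\subseteq\mathcal I$, define two graphs.

- $\mathcal G^\infty[S]$ is the unrolled graph in which each $D_t$ with $t\ge1$ keeps only the links in $S$.
- $\mathcal G^\tau[S]$ is obtained from it by deleting all nodes at negative times except those of $s_0$, and making a new root $\tau$ the only parent of each node of $s_0$.

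In either graph, let $\mathbf U[S]$ be the set of utility descendants of $D_0$. A link with source $o$ is *requisite given $S$* if $o$ is d-connected to $\mathbf U[S]$ given $\mathrm{Fa}(D_0)\setminus\{o\}$. Let $\Phi(S)$ be the set of such links.

The map $\Phi$ is monotone. So the sequence $S_0=\emptyset$, $S_{k+1}=\Phi(S_k)$ increases to the least fixed point of $\Phi$. We call this fixed point $S^\tau$ or $S^\infty$, according to the graph used.

**Definition 4 (Leak).** A past decision $D_t$, $t<0$, is *upstream* if it is an ancestor of $D_0$ in the unrolled graph. A *leak* for $S$ is a walk in $\mathcal G^\infty[S]$ that is active given $\mathrm{Fa}(D_0)$, ends in $\mathbf U[S]$, and starts either

- (A) with an edge out of a past decision, or
- (B) at a parent of an upstream decision.

Informally, a leak means that something an earlier step did, or could have reported, still matters and is hidden now.

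**Theorem 5 (Discounted criterion).** For every template and every $\gamma\in(0,1)$:

(a) In every model, every policy has the same discounted value as some $S^\tau$-policy.

(b) There is a model in which every link of $S^\tau$ is material.

(c) $S^\tau$ can be computed in time polynomial in $L$ and the number of variables.

Thus a set of links can be removed without loss in every model exactly when it is disjoint from $S^\tau$.

**Theorem 6 (Average reward criterion).** Let the template be persistent, and evaluate policies by their gain. A link is material in some positive model if and only if it belongs to $S^\infty$. If $S^\infty$ has a leak, then $S^\infty=\mathcal I$.

The finite criterion of Lauritzen and Nilsson (2001) starts with all links and deletes nonrequisite ones. That procedure is incomplete with an infinite horizon. Take observed variables $X,Z$ with self-loops, and edges $D_{t-1}\to X_t$ and $(X_t,D_t)\to U_t$. The walk $Z_0\to Z_1\to D_1\to U_1$ keeps $Z$ requisite, so deletion never starts. The least fixed point contains only the link from $X$.

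## 4 Soundness

Throughout this section, let $\Phi(S)\subseteq S$, and let $\mathbf S$ be the set of sources of $S$.

**Lemma 7 (Replacing one rule).** Consider a process in which $D_0$ follows $\pi$ and all later decisions follow an $S$-policy $\bar\pi$. Suppose that $\bar\pi$ equals the conditional law of $D_0$ given $\mathbf S$ wherever that law is defined. Suppose also that the d-separations of the graph defining $\Phi(S)$ hold for every choice of rule at $D_0$. Then using $\bar\pi$ at $D_0$ changes the expectation of no utility node.

*Proof.* Let $\mathbf N$ be the other parents of $D_0$. Suppose an active walk joined $\mathbf N$ to $\mathbf U[S]$ given $\mathbf S\cup\{D_0\}$. Its part from the last visit to $\mathbf N$ would make a link outside $S$ requisite. So there is no such walk.

Apply this separation with a uniformly random $D_0$. It shows that the mean of each $U\in\mathbf U[S]$, given the action and observations, depends only on $(D_0,\mathbf S)$. The two rules give this pair the same law. The other utilities are not descendants of $D_0$, so they are unaffected. ∎

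*Proof of Theorem 5(a).* Let $P_\pi$ and $r_\pi$ be the state transition matrix and the expected one-step utility under $\pi$. Put
$$\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t .$$
Start the process from $\rho$, and let $\bar\pi$ be the resulting conditional law of $D_0$ given $\mathbf S$. Taking $\tau=s_0$, the process of Lemma 7 factorises over $\mathcal G^\tau[S]$.

Let $v(s)$ be the value of $\bar\pi$ from state $s$. The lemma gives $\rho v=\rho r_\pi+\gamma\rho P_\pi v$. Since $(1-\gamma)\mu=\rho-\gamma\rho P_\pi$,
$$(1-\gamma)J(\bar\pi)=\rho v-\gamma\rho P_\pi v=\rho r_\pi=(1-\gamma)J(\pi).\qquad∎$$

*Proof of Theorem 6 (soundness direction).* Run $\pi$ in its stationary regime up to time $0$, and define $\bar\pi$ in the same way. The d-separations of $\mathcal G^\infty[S]$ hold if the process starts from a fixed state at time $-N$. They persist in the limit $N\to\infty$, so Lemma 7 applies.

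Hence switching from $\pi$ to $\bar\pi$ at time $0$ gives every utility node the same expectation as switching at time $1$. By shift invariance, switching at time $-N$ leaves the expected utility at time $0$ equal to the gain of $\pi$. As $N\to\infty$, this expectation tends to the gain of $\bar\pi$. ∎

This last argument applies to every memoryless template.

## 5 Completeness of the Discounted Criterion

We build a model that penalises the agent unless it reports certain observations correctly. These penalties force later decisions to pass on information that concerns earlier ones. Systems and table lookups are taken from van Merwijk, Carey and Everitt (2022).

Two further difficulties arise here. Every mechanism runs at every step, and the agent can use any part of its action as memory. We handle both through the initial distribution and the sizes of the penalties.

### 5.1 Systems

The *rank* of a link is the least $k$ for which it lies in $S_k$. For each link of rank $k$, with source $o$, fix a *system* in $\mathcal G^\tau[S_{k-1}]$. It consists of

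- a directed *control path* from $D_0$ to a utility node $U_T$, and
- an *info walk* from $o$ to $U_T$, active given $\mathrm{Fa}(D_0)\setminus\{o\}$.

We may assume that the walk never returns to $o$. It then avoids $D_0$: that node could only be a collider, and the next position would be an observed non-collider.

Suppose the walk has an interior position at a negative time. Let $v$ and $v'$ be its first and last positions at negative times, possibly equal. Replace the part from $v$ to $v'$ by $v\leftarrow\tau\to v'$. The walk stays active, since $v'$ was a non-collider, and so was $v$ unless it is the start. Call these two positions the *left seed* and the *right seed*. Now only the start and the seeds can lie at negative times.

The *final run* is the longest directed path into $U_T$ with which the walk ends. All positions up to its first one are ancestors of parents of $D_0$. So the colliders, and the forks other than $\tau$, are chance nodes at time $0$.

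A *relay* is a decision at a positive time on the control path or the final run. Each relay is entered through a link of rank less than $k$.

### 5.2 Parameterising a tree of systems

The domain of each variable will be a product of coordinates. Let $x$ be a coordinate of the variable at $o$, with finite range $B$. Call $x$ the *signal*, and call an element of $\{0,1\}^B$ a *table*. An *audit* of $x$ adds coordinates to the variables along the system, separately for each position, as follows. The seeds are treated in Section 5.3.

1. Each fork draws a uniform table.
2. If the walk starts with an edge into $o$, the start holds $q[x]$, where $q$ is the table at the next position. Otherwise the coordinate of the start is $x$ itself. In that case the first collider, if any, reads $x$ from one neighbour and a table $q$ from the other, and holds $q[x]$. We call this bit the *lookup*.
3. Every other collider holds the XOR of the tables at its two neighbours.
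4. The decision gets a coordinate $(b,c)\in B\times\{0,1\}$.
5. Every other chance position copies the coordinate of its parent on the walk or control path.
6. The utility receives $(b,c)$ and a table $q$. It subtracts a weight $w$ if $c\ne q[b]$.

If the whole walk is directed, there are no tables. We then omit $c$, and subtract $w$ if $b\neq x$.

At each relay, start a *child audit* for the link by which the relay is entered. Its signal is the coordinate of the preceding position, and its $b$ serves as the relay's coordinate. Ranks decrease, so this produces a finite tree.

These rules define one C­PD per variable. *Instance $t$* of an audit consists of the values at its positions, shifted by $t$ steps.

An action is *honest* for the audit if $b=x$ and $c$ is the XOR of the lookup with entry $x$ of every other collider. This depends only on the observations. If the forks hold $q_1,\dots,q_m$, the honest $c$ is
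$$q_1[x]\oplus(q_1\oplus q_2)[x]\oplus\dots\oplus(q_{m-1}\oplus q_m)[x]=q_m[x].$$
So an honest action passes the check whenever the relays are honest.

Call an instance *sealed* if, given the observations, $q_m[b]$ is uniform for every $b\ne x$. An audit without tables is always sealed. In a sealed instance, a dishonest action fails the check with probability at least $1/2$, when the check is evaluated on correctly delivered values.

**Lemma 8 (Sealing).** Suppose the tables of an instance are uniform, mutually independent, and independent of all other randomness. Suppose the observations depend on them only through the lookup and the XORs, and $x$ does not depend on them. Then the instance is sealed.

*Proof.* Fix the other randomness and an index $b\ne x$. Flipping entry $b$ of every table preserves their law and the observations. It flips $q_m[b]$. ∎

For each link of $S^\tau$, give its source variable a new *root bit*, and build a tree that audits this bit. A chance variable draws its root bit uniformly at every step.

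### 5.3 The initial distribution

The node $\tau$ has no mechanism that could be repeated, so the seeds get their randomness from $\mu$. Chance variables set their seed coordinates to zero at all times $t\ge0$.

Seed coordinates and root bits of $D$ are part of the action. We add a *guard*, which subtracts a weight $w_0$ whenever one of them is nonzero. Its one-bit report is copied along the control path of a rank-one system, which has no relays. (If there is no such system, then $S^\tau=\emptyset$ and there is nothing to prove.)

View a state as occupying times $-L,\dots,-1$. Call it *legal* if, for every audit with seeds:

1. At their own positions, the seeds agree. That is, if the right seed is $q$, then the left seed is $q$, or is $q[x]$ when it is the start of the walk.
2. Each seed coordinate is zero at all times after its own position.

Let $\Sigma$ be the set of legal states, and let $\mu$ be uniform on $\Sigma$. No left seed is a signal. So under $\mu$, the left seeds at their own positions are determined by the other coordinates, and all coordinates not constrained above are independent and uniform.

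If $s_t$ is legal and the action at time $t$ satisfies the guard, then $s_{t+1}$ is legal. Indeed, both seeds of each audit are then zero at their own positions.

**Lemma 9.** Under $\mu$ and any policy, instance $0$ of every audit is sealed.

*Proof.* Its tables come from the right seed and the forks at time $0$. Their copies lie at interior non-colliders, which are unobserved.

The only other coordinates computed from these tables belong to instances $t\ge1$ of descendant audits. The coordinates that such an instance adds lie at times at least $1$, apart from its seeds, which do not depend on the tables. Lemma 8 applies. ∎

### 5.4 Proving positive VoI

Let $h$ be the policy that is honest for every audit and satisfies the guard. Fix any policy $\pi$. For an audit $a$, let $\delta_a$ be the probability of dishonesty at time $0$, and put
$$d_a=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(\text{the action at time }t\text{ is dishonest for }a).$$
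Define $d_0$ in the same way for violations of the guard.

**Lemma 10 (Honesty is optimal).** The weights can be chosen so that every policy satisfies
$$J(h)-J(\pi)\ \ge\ d_0+\sum_a d_a .$$

*Proof.* Let $p_a(\pi)$ be the expected discounted number of penalties from audit $a$. Instance $t$ is checked at time $t+T$. The discounted probability that a check is affected by a dishonest relay is at most $(T+1)\sum_{a'}d_{a'}$, where $a'$ ranges over the children of $a$. Up to this error, we may evaluate all checks on correctly delivered values. There are three cases.

- For $t<0$, the control path and the final run both begin before time $0$. The values delivered are determined by $s_0$, so the penalty is the same as under $h$.
- For $t=0$, the policy $h$ is not penalised. By Lemma 9, $\pi$ is penalised with probability at least $\delta_a/2$.
- For $t>0$, the policy $h$ is not penalised, because its states remain legal.

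Therefore
$$p_a(\pi)-p_a(h)\ \ge\ \tfrac12\gamma^T\delta_a-(T+1)\sum_{a'}d_{a'}.\tag{1}$$

We now use the stationarity of $\pi$. The probability of dishonesty given $s_t=s$ does not depend on $t$. Its average over $\Sigma$ is $\delta_a$, so it is at most $|\Sigma|\delta_a$ at every legal state. An illegal state requires an earlier violation of the guard. Hence
$$d_a\le\frac{|\Sigma|\,\delta_a+d_0}{1-\gamma}.\tag{2}$$

By (1) and (2), there are constants $\lambda,\Lambda>0$, independent of the policy and the weights, such that
$$p_a(\pi)-p_a(h)\ \ge\ \lambda d_a-\Lambda\Big(d_0+\sum_{a'}d_{a'}\Big).$$
The corresponding difference for the guard is $\gamma^{T_0}d_0$, where $T_0$ is the delay of its path.

Choose the weights from the roots to the leaves so that $\lambda w_a\ge1+\Lambda w_{\mathrm{parent}(a)}$, omitting the last term for roots. Then choose $w_0$ so that $\gamma^{T_0}w_0\ge1+\Lambda\sum_aw_a$. Adding the weighted inequalities proves the lemma. ∎

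*Proof of Theorem 5(b).* Let $e\in S^\tau$ have source $o$ and root bit $x$. In instance $0$, the copies of $x$ at other nodes are unobserved. The lookup and the XORs are jointly uniform whatever the value of $x$. As in Lemma 9, descendant audits use $x$ only later.

So $x$ is independent of the observations other than $o$. A policy that omits $e$ is therefore dishonest at time $0$ with probability at least $1/2$. By Lemma 10, it is worse than $h$ by at least $1/2$. ∎

## 6 Completeness of the Average Reward Criterion

Now let the template be persistent. It is convenient to build models that are not positive, and to perturb them afterwards.

A *stationary process* of a policy is the process generated from an invariant law of the state. The pairs consisting of a policy and an invariant law form a compact set.

Given a model $\mathcal M$, let $\mathcal M_\eta$ replace each chance value by a uniform one with probability $\eta>0$. This model is positive. As $\eta\to0$, any limit of policies and their invariant laws is such a pair for $\mathcal M$. Hence, for every $S$,
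$$\limsup_{\eta\to0}\ \big(\text{best gain of an }S\text{-policy in }\mathcal M_\eta\big)\ \le\ \max\big(\text{gain of a stationary process of an }S\text{-policy in }\mathcal M\big).\tag{3}$$

### 6.1 Systems without leaks

**Lemma 11.** Take either an info walk in $\mathcal G^\infty[S]$, where $S$ has no leak, or a shortest leak for some $S$. No interior position of this walk is a past decision or a parent of an upstream decision.

*Proof.* The part of the walk from any interior position onwards is active given $\mathrm{Fa}(D_0)$, and it is not a leak. This excludes parents of upstream decisions. It also excludes past decisions that the walk leaves through a child.

Suppose the walk leaves a past decision through a parent. That decision is a non-collider, so it was entered from a child. It is therefore an ancestor of an earlier collider, or of a start that has an incoming edge. In both cases it is upstream. The next position is then one that we have already excluded. ∎

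Define ranks and systems using $\mathcal G^\infty$. Let $k$ be the least index for which $S_k$ has a leak, and put $\hat S=S_k$. If there is no such index, put $\hat S=S^\infty$.

Lemma 11 applies to the system of every link in $\hat S$. So all forks of these systems are chance nodes, and Section 5.2 defines audits for them. No seeds or guard are needed.

**Lemma 12.** In a stationary process, these audits incur no penalty if and only if the actions are almost surely honest.

*Proof.* Honest actions pass every check. For the converse, we show that every instance is sealed.

By Lemma 11 and activity, no copy of a table of instance $0$ is observed by $D_0$ or by an upstream decision. All links have lag $0$, so child audits read these copies only at positive times. Lemma 8 therefore applies. The claim follows by induction from the leaves of each tree. ∎

*Proof of Theorem 6 when $S^\infty$ has no leak.* Audit a uniform root bit at the source of $e\in S^\infty$. As in Section 5.4, a policy that omits $e$ cannot be almost surely honest. By Lemma 12 and compactness, the gains of its stationary processes are bounded above by a negative constant, uniformly over such policies.

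The gain of the honest policy in $\mathcal M_\eta$ tends to $0$, because each check relies on finitely many nodes. By (3), $e$ is material for small $\eta$. ∎

### 6.2 A leak makes a clock valuable

Suppose that $\hat S$ has a leak. Take a shortest one, starting at time $-\ell$ and ending at $U_T$, together with a control path from $D_0$ to $U_T$. We build a game in which $D_{-\ell}$ must send and $D_0$ must guess. No action can do both.

**The game.** Give the action a coordinate
$$(\sigma,\alpha)\in\{(\pm1,0),\,(0,\pm1)\}.$$
Its *mode* is "send" if $\sigma\ne0$, and "guess" otherwise. Along the leak, forks draw uniform signs, colliders multiply the signs of their neighbours, and other positions copy.

We use two noisy edges, with a small parameter $\varepsilon$.

- On a *channel edge* out of a decision, a coin fires with probability $\varepsilon$. The child reads a sign $m$, which equals $\sigma$ if the coin fires and $\sigma\neq0$. Otherwise $m$ is a fresh uniform sign.
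- On the first edge of the control path, a coin fires with probability $\varepsilon^2$. The child reads $\alpha$ if it fires and $0$ otherwise. The rest of the path copies this value.

If the child is a utility, it reads the conditional mean instead.

For a leak of type A, its first edge is the channel edge, and we put $q=m$.

For a leak of type B, let $q$ be the sign at its start, which $D_{-\ell}$ observes. The start draws this sign itself if the leak leaves it through a child. We also need a directed path from $D_{-\ell}$ to a parent of $D_0$ that contains no other decision. To find one, follow a directed path from $D_{-\ell}$ to $D_0$ as far as the first observed variable. By persistence, that variable or its predecessor has a self-loop, which we use to delay the arrival until time $0$. The first edge of this path is the channel edge, and the rest copies $m$.

In both cases, audit each relay on the final run and the control path. These relays are entered through links of $\hat S$, so Lemma 12 applies. The utility pays $\varepsilon^{-3}$ times the product of the two values that reach it.

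Let $\kappa$ be the product of the signs at the colliders of the leak, which $D_0$ observes. With honest relays, the leak delivers $\kappa q$. The gain from the game is then
$$G=\varepsilon^{-1}\,\mathbb E[\alpha_0\kappa q].$$

**Lemma 13.** For small enough $\varepsilon$, there is a constant $g<1/2$ such that every stationary process with honest actions has $G\le g$.

*Proof.* All $O(\cdot)$ constants below are independent of the policy. The collider signs are uniform and independent of one another and of $q$, so we treat them as primitive noise in place of the signs at the forks. By Lemma 11, neither $D_0$ nor an upstream decision sees an interior non-collider of the leak.

*Step 1. We show that*
$$G\le\Pr(\text{send at }-\ell,\ \text{guess at }0)+O(\varepsilon).\tag{4}$$

For type A, the noise of the channel edge is independent of $(\sigma_{-\ell},\alpha_0,\kappa)$. So $G=\mathbb E[\alpha_0\kappa\sigma_{-\ell}]$, which gives (4).

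For type B, the only upstream decision that sees $q$ is $D_{-\ell}$, and its honest audit coordinates do not depend on $q$. So $q$ can affect $\alpha_0$ only if one of the two coins of $D_{-\ell}$ fires.

Condition on the state at a fixed time before all nodes of the leak, and consider the coins from then until time $0$. The probability that a control coin or two channel coins fire is $O(\varepsilon^2)$. Hence
$$G=\mathbb E[\alpha_0\kappa q\mid\text{only the channel coin of }D_{-\ell}\text{ fires}]+O(\varepsilon).$$

Now fix all remaining randomness except $q$ and $m$, including that of the policy. Then $\sigma_{-\ell}$ is a function of $q$, and $\alpha_0$ is a function of $m$. Write $\alpha_0(m)=\beta_0+\beta_1m$, so that $|\beta_1|\le\operatorname{avg}_m|\alpha_0(m)|$. Given firing, $m$ has conditional mean $\sigma_{-\ell}(q)$. The conditional expectation above is therefore
$$\kappa\beta_1\operatorname{avg}_q\big[q\,\sigma_{-\ell}(q)\big]\ \le\ \operatorname{avg}_m|\alpha_0(m)|\cdot\operatorname{avg}_q|\sigma_{-\ell}(q)| .$$

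When no coin fires, $m$ and $q$ are independent uniform signs. So the right side is the conditional probability of sending at $-\ell$ and guessing at $0$ when no coin fires. That event has probability $1-O(\varepsilon)$, which proves (4).

*Step 2. We show that the modes cannot alternate perfectly.*

With honest actions, $(\sigma,\alpha)$ affects chance variables only when a coin fires. Every coordinate is otherwise computed from fresh noise through a bounded number of steps. So there is an $r$, independent of $\varepsilon$, with the following property. If no coin fires in $[t-r,t]$, the observations at time $t$ are a fixed function of the fresh noise in that interval.

Choose an odd $n$ with $n\ell>r$. Given that no coin fires in $[-n\ell-r,0]$, the modes at times $-n\ell$ and $0$ are independent and identically distributed. They then agree with probability at least $1/2$.

Since $n$ is odd, their agreement forces two consecutive modes among the times $0,-\ell,\dots,-n\ell$ to agree. By stationarity, the modes at $-\ell$ and $0$ therefore agree with probability at least $1/(2n)-O(\varepsilon)$. Also by stationarity, the two ways of disagreeing are equally likely. Combining this with (4),
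$$G\le\frac12-\frac1{4n}+O(\varepsilon).\qquad∎$$

*Proof of Theorem 6 when $S^\infty$ has a leak.* Fix $\varepsilon$ as in Lemma 13, and give every audit the weight $w$. By compactness, as $w\to\infty$ the best gain of a stationary process tends to the best gain of one without penalties. By Lemmas 12 and 13, we can fix $w$ so that this best gain is below $1/2$.

Now take any link $e$, from the variable $X$. Add a counter that increases by one modulo $2\ell$ at each step. Put it in $X$ if $X$ has a self-loop. Otherwise, put it in a parent of $X$, which is unobserved and has a self-loop, and copy it to $X$. A policy that omits $e$ does not see the counter. So the same bound, which is below $1/2$, still holds for its stationary processes.

With $e$, the agent can be honest, send for $\ell$ steps, guess for $\ell$ steps, and repeat.

- For type A, it sends $\sigma=1$ and guesses $\alpha=\kappa$.
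- For type B, it sends $\sigma=q$ and guesses $\alpha=\kappa m$.

Half of the instances then pay $1$ in expectation, and the others pay $0$. In $\mathcal M_\eta$, the counter is uniformly distributed and each payment relies on finitely many nodes. So this policy has gain $1/2-O(\eta)$.

By (3), $e$ is material for small $\eta$. Since $e$ was arbitrary, soundness gives $S^\infty=\mathcal I$. ∎

## 7 Applications and Computation

**Computing the criterion.** We prove Theorem 5(c). An info walk leaves the times $\le0$ only on its final run. It therefore suffices to search for active walks in the finite part of $\mathcal G^\tau[S]$ up to time $L$, once we know which of its nodes share a utility descendant with $D_0$.

To test this for two nodes, place a token on each. Repeatedly move the token that is earlier in a shift-invariant topological order along an edge. Accept if the tokens meet at an ancestor of a utility. Their times never differ by more than $L$. So, modulo shifts, this is reachability among $O(N^2(L+1))$ configurations, where $N$ is the number of variables. Finally, $\Phi$ is iterated at most $|\mathcal I|+1$ times. ∎

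**The example.** In Figure 1, $D_{-1}$ is upstream through $M_0$. So $Y_{-1}\leftarrow H_{-1}\to H_0\to U_0$ is a leak, and each of $Y$, $M$ and $Z$ can be material for average reward. Without the edge $D_{t-1}\to M_t$, the set $S^\infty$ contains only the link from $Y$.

The remaining applications concern the setting of Theorem 5. Let $\mathcal G^*$ be the template restricted to the links in $S^\tau$, and let $W$ be a chance variable.

**Response incentives.** Say that a policy *responds to $W$* if some change to the CPD of $W$ changes the law of an action.

*There is a model in which every optimal policy responds to $W$ if and only if $\mathcal G^*$ has a directed path from $W$ to $D$.*

If there is no such path, an optimal $S^\tau$-policy does not respond. Otherwise, let $W$ draw a new uniform bit, copy it along the path to the first link, and audit it there. By Lemma 10, every optimal policy reports the bit almost surely. Making the bit constant changes the law of this report. ∎

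**Value of control.** *There is a model in which changing the CPD of $W$ can raise the optimal value if and only if $\mathcal G^*$ has a directed path from $W$ to a utility.*

If there is no such path, the values of $S^\tau$-policies do not depend on that CPD, and Theorem 5(a) applies. Otherwise, copy a new uniform bit from $W$ along the path, auditing every decision on it. Subtract $1$ when the bit arrives as $0$.

Dishonesty changes this term by at most $\Lambda\sum_a d_a$, so $h$ remains optimal for suitable weights. Making the bit constantly $1$ removes this penalty for all instances $t\ge0$, and leaves the other penalties of $h$ unchanged. ∎

**When a window is long enough.** Exactly one of the following holds for each template.

1. *The node $\tau$ is d-separated from $\mathbf U[S^\tau]$ given $\mathrm{Fa}(D_0)$ in $\mathcal G^\tau[S^\tau]$. Then in every model, some $S^\tau$-policy is optimal among all history-dependent policies.*
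2. *They are d-connected. Then every link of positive lag belongs to $S^\tau$.*

In case 2, the source $o$ of such a link is a child of $\tau$. Prefix $o\leftarrow\tau$ to the active walk, and keep the part from the last visit to $o$. This shows that the link is requisite.

In case 1, add links from every node of the state. An info walk in the enlarged template has no interior position at a negative time. If it started at a new source, prefixing $\tau$ would contradict the separation. If it starts at an old source, it is also an info walk in the original template. So $\Phi(S^\tau)\subseteq S^\tau$ still holds, and Section 4 applies. The enlarged observations form the state of a Markov decision process, in which a stationary policy is optimal among all policies (Puterman 1994). ∎

## 8 Related Work

**Value of information.** Complete criteria for one decision are due to Lee and Bareinboim (2020) and Everitt et al. (2021). Van Merwijk, Carey and Everitt (2022) proved the criterion of Lauritzen and Nilsson (2001) complete for chance observations in finite soluble diagrams. They listed remembered decisions, response incentives and value of control as future work. Our audits adapt their trees of systems and their lookup construction. Giving each position its own coordinate is their copying homomorphism.

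For finite insoluble diagrams, Lee and Bareinboim give sufficient conditions for immateriality, and Carey, Lee and Evans (2024) prove some of those conditions necessary. In all these works, each decision has its own rule.

Growing a set of links from the empty set follows Milch and Koller (2008), whose guarantee concerns equilibria rather than optima.

**Stationary policies.** The policy $\bar\pi$ of Section 4 comes from the classical idea of matching occupancy measures (Derman and Strauch 1966; Puterman 1994). Discarding variables that cannot affect the reward of a fully observed process goes back at least to Dearden and Boutilier (1997).

It is well known that partial observation can make stationary policies stochastic or suboptimal (Singh, Jaakkola and Jordan 1994; Piccione and Rubinstein 1997). It is also known that agents can use the environment as memory (Peshkin, Meuleau and Kaelbling 1999). Theorems 5 and 6 determine which observations these effects can make valuable.

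## 9 Discussion and Conclusion

For an agent that repeats one rule, VoI has a complete graphical criterion without any assumption about recall. The criteria also show a limit of graphical safety and fairness arguments. When a persistent template has a leak, the graph alone cannot certify that any observation is safe to drop, even one with no connection to the reward.

Three questions remain open here.

- The model in Theorem 5(b) may need a correlated initial state. For a restricted initial distribution, the criterion is sound, but we do not claim that it is complete.
- The set $S^\infty$ gives a sound criterion for all memoryless templates, but we prove completeness only for persistent ones.
- We do not settle general finite insoluble diagrams with a separate rule for each decision.

## References

Carey, R.; Lee, S.; and Evans, R. J. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

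Dearden, R.; and Boutilier, C. 1997. Abstraction and approximate decision-theoretic planning. *Artificial Intelligence* 89.

Derman, C.; and Strauch, R. E. 1966. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37.

Everitt, T.; Carey, R.; Langlois, E.; Ortega, P. A.; and Legg, S. 2021. Agent incentives: a causal perspective. *AAAI*.

Howard, R. A. 1966. Information value theory. *IEEE Transactions on Systems Science and Cybernetics* 2.

Lauritzen, S. L.; and Nilsson, D. 2001. Representing and solving decision problems with limited information. *Management Science* 47.

Lee, S.; and Bareinboim, E. 2020. Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS*.

Milch, B.; and Koller, D. 2008. Ignorable information in multi-agent scenarios. MIT CSAIL technical report.

Peshkin, L.; Meuleau, N.; and Kaelbling, L. P. 1999. Learning policies with external memory. *ICML*.

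Piccione, M.; and Rubinstein, A. 1997. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Shachter, R. D. 1998. Bayes-Ball: the rational pastime. *UAI*.

Singh, S. P.; Jaakkola, T.; and Jordan, M. I. 1994. Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. *AAAI*. arXiv:2202.11629.

Verma, T.; and Pearl, J. 1988. Causal networks: semantics and expressiveness. *UAI*.

## Appendix A: Several Decisions per Step

Let a template have decisions $D^1,\dots,D^n$, numbered so that no directed path of lag $0$ leads from $D^j$ to $D^i$ with $i<j$. A policy has one stationary rule for each decision.

Test a link into $D^j$ as in Definition 3, with $D^j_0$ in place of $D_0$. In the test graph, $D^1_0,\dots,D^j_0$ keep all their links, and all later decisions keep only those in $S$. Define $S^\tau$ as before. We assume the following.

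(i) For $i<j$, a new parent $\Pi$ of $D^i_0$ is d-separated from the utility descendants of $D^j_0$, given $\mathrm{Fa}(D^j_0)$, in $\mathcal G^\tau[\mathcal I]$.

(ii) Each decision with an outgoing edge of positive lag has a directed path to a utility that passes only through chance variables.

Condition (i) requires solubility within one step and places no requirement on recall between steps. Without lags, (ii) is vacuous and the templates are the finite soluble influence diagrams.

**Theorem 14.** Assume (i) and (ii), and use discounted values. Every policy has the same value as some $S^\tau$-policy. Every link of $S^\tau$ is material in some model, except possibly a link of lag $0$ from a decision.

*Proof.* For soundness, apply Lemma 7 to $D^n_0,\dots,D^1_0$ in turn, and conclude as in Section 4.

For completeness, we first establish two facts about an info walk for $D^j_0$.

(α) No $D^i_0$ with $i<j$ is at an interior position, or at a start that the walk leaves through a parent.

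(β) No interior non-collider is a parent of a time-$0$ decision that is an ancestor of $D^j_0$.

If $D^i_0$, $i<j$, is an ancestor of $D^j_0$, then an active walk from $\Pi$ can reach any parent of $D^i_0$. It descends to the first node of $\mathrm{Fa}(D^j_0)$ and returns. Continuing along the info walk from an interior non-collider would violate (i). This proves (β), since for $D^j_0$ itself the claim follows from activity.

A decision that the info walk leaves through a parent is an ancestor of $D^j_0$, so (β) excludes it. If the walk leaves an interior $D^i_0$ through a child, prefixing $\Pi$ violates (i). This proves (α).

By (α), the construction of Section 5 applies. Relays may now occur at time $0$, and (ii) supplies one guard for each decision that needs one. We build root audits only for the links in the statement. The proof of Lemma 10 is unchanged, but Lemma 9 needs a further argument.

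Let $a_0$ be an audit with tables. Let $a_{k+1}$ be the child at the first relay on the final run of $a_k$, for as long as that relay is at time $0$. Only this chain of audits can use the tables of $a_0$ before its decision is taken.

By (i), the control path of $a_k$ meets the family of the decision of $a_{k+1}$. So the decision of $a_0$ is an ancestor of every decision in the chain. By (β), it and its decision ancestors depend on the tables of the chain only through lookups and XORs.

Condition on these and on all other randomness. This fixes the signal of $a_0$. Each audit of the chain that has tables retains one uniform table, constrained at a single entry. For $k\ge1$, the index of that entry is a function of earlier tables in the chain. Summing out the tables from the end of the chain therefore contributes a constant factor each time. The table of $a_0$ remains uniform away from its signal, so $a_0$ is sealed.

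Every optimal policy thus agrees with $h$ almost surely. Under $h$, the same summation shows that each root bit is independent of its decision's observations other than the source. So no optimal policy omits that link. ∎
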